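\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A direct proof of a robust test for dissipativity from noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koch, Berberich and Allg\"ower showed that one linear matrix inequality (LMI) certifies dissipativity of all discrete-time linear systems which explain a measured input-state trajectory under a quadratic noise bound. Their theorem applies to supply matrices which are invertible and whose inverse has a positive semidefinite input block. The proofs known to us rest on the dualization lemma, and thereby on counting eigenvalues. In this paper, we prove the full theorem by evaluating the LMI at one explicit vector and expanding one square. This expresses the dissipated energy as a sum of four nonnegative terms, and no auxiliary result is needed. The same computation proves the corresponding test for noisy input-output data, once a sign in its hypothesis is corrected.
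\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{issipativity} \cite{Willems72} summarizes the behavior of a system in one energy inequality, which is often all that a feedback theorem needs to know about the plant. It is thus natural to ask for a certificate of this inequality that can be computed from measurements. For linear time-invariant (LTI) systems, finite-horizon certificates from exact data were given in \cite{Maupong17,Romer19}, and guarantees from noisy state measurements in \cite{Koch20a}. Building on the description of data-consistent systems in \cite{Waarde22,Berberich23}, Koch, Berberich and Allg\"ower then obtained an LMI test whose size is independent of the data length \cite[Thm.~4]{Koch20}. This test, the central result of \cite{Koch20}, is our subject.

The difficulty in proving it is that the noise bound constrains the transposed system matrices, whereas the dissipation inequality involves the matrices themselves. We know of two proofs. The first, in \cite{Koch20}, parametrizes the consistent systems, applies the full-block S-procedure \cite{Scherer01}, and returns from the transposed system by the dualization lemma \cite[Lem.~4.9]{SW}. The second is due to van Waarde, Camlibel, Rapisarda and Trentelman \cite{Waarde21}, who also treat unknown output matrices and, under inertia and Slater conditions, prove necessity. For sufficiency, they replace the S-procedure by a matrix multiplication. They still need the dualization lemma, which they reprove by comparing the inertia of two Schur complements of a bordered matrix. Recent synthesis results rely on this lemma as well \cite{Nguyen25,Kristovic26}.

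Here we remove the dualization lemma from the argument. Under the hypotheses of \cite[Thm.~4]{Koch20}, we associate with each state transition one vector, given in closed form. The value of the LMI at this vector differs from the dissipated energy by three visibly nonnegative terms. The proof uses no inertia, Schur complement, dimension count or limit, and it does not appeal to any other result.

The ingredients have precedents. Our use of the noise bound is the multiplication in \cite{Waarde21}. The square that we expand is Pythagoras' theorem for an indefinite form, an idea which underlies the classical fact that the orthogonal companion of a maximal nonpositive subspace of a Krein space is nonnegative \cite{Bognar74}. Testing at the gradient of the storage function is familiar from the theory of conjugate storage functions \cite{Goebel04}. Our contribution is the explicit test vector and the resulting identity \eqref{eq:sos}. We do not address necessity or the noise-free results of \cite{Koch20}.

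Sec.~\ref{sec:setup} fixes the setting, and Sec.~\ref{sec:state} contains the theorem and its proof. In Sec.~\ref{sec:output}, we apply the same computation to input-output data.

\section{Problem setup}
\label{sec:setup}
We study systems
\begin{align}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\label{eq:sys}
\end{align}
where $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, $y_k\in\mathbb{R}^p$. Stacked vectors and matrices are written as $\col(\cdot)$. The supply rate is
\begin{align*}
s(u,y)=\begin{pmatrix}u\\y\end{pmatrix}^{\!\top}\Pi\begin{pmatrix}u\\y\end{pmatrix},
\qquad
\Pi=\begin{pmatrix}R&S^\top\\S&Q\end{pmatrix}.
\end{align*}
As in \cite{Koch20}, the symmetric matrix $\Pi$ is invertible throughout, and
\begin{align*}
\Pi^{-1}=\begin{pmatrix}\tilde R&\tilde S^\top\\ \tilde S&\tilde Q\end{pmatrix},
\qquad \tilde R\in\mathbb{R}^{m\times m}.
\end{align*}

\begin{definition}
\label{def:diss}
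We call \eqref{eq:sys} $(Q,S,R)$-dissipative with storage function $V:\mathbb{R}^n\to\mathbb{R}$ if $V$ is bounded from below and
\begin{align}
V(Ax+Bu)-V(x)\leq s(u,Cx+Du)
\label{eq:diss}
\end{align}
for all $x,u$. We call it strictly dissipative if, for some $\epsilon>0$, the term $\epsilon\|u\|_2^2$ can be subtracted on the right.
\end{definition}
Summation along trajectories shows that this agrees with the multi-step form in \cite[Def.~2]{Koch20}.

The matrices $C,D$ are known, and $A,B$ are not. A trajectory is recorded while the state equation is perturbed by $B_ww_k$, with known $B_w\in\mathbb{R}^{n\times m_w}$. It is stored in
\begin{align*}
X&=\begin{pmatrix}x_0&\cdots&x_{N-1}\end{pmatrix},&
X_+&=\begin{pmatrix}x_1&\cdots&x_N\end{pmatrix},\\
U&=\begin{pmatrix}u_0&\cdots&u_{N-1}\end{pmatrix},&
Z&=\col(X,U).
\end{align*}
The noise samples form a matrix in the set $\mathcal{W}$ of all $W\in\mathbb{R}^{m_w\times N}$ with
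\begin{align}
\begin{pmatrix}W^\top\\I\end{pmatrix}^{\!\top}\Phi_w\begin{pmatrix}W^\top\\I\end{pmatrix}\succeq0,
\qquad
\Phi_w=\begin{pmatrix}Q_w&S_w\\S_w^\top&R_w\end{pmatrix},
\label{eq:noise}
\end{align}
where $\Phi_w$ is a given symmetric matrix. The systems which explain the data are hence those in
\begin{align*}
\Sigma_{X,U}=\{(A_d,B_d)\mid{}& X_+=A_dX+B_dU+B_wW\\
&\text{for some }W\in\mathcal{W}\}.
\end{align*}
The data enter the test through
\begin{align*}
\bar\Phi_w=T_w^\top\Phi_wT_w,\qquad
T_w=\begin{pmatrix}-Z^\top&X_+^\top\\0&B_w^\top\end{pmatrix}.
\end{align*}
The blocks of $\bar\Phi_w$ are the matrices $\bar Q_w,\bar S_w,\bar R_w$ of \cite{Koch20}.

\section{Dissipativity from noisy input-state data}
\label{sec:state}
For a symmetric $n\times n$ matrix $P$ and a scalar $\tau$, let
\begin{align*}
H=\diag(P,-P,\Pi^{-1}),\qquad
M=-F^\top\diag(H,\tau\bar\Phi_w)F,
\end{align*}
where
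\begin{align*}
F=\begin{pmatrix}
(I\;\;0)&0&C^\top\\
0&-I&0\\
(0\;\;I)&0&D^\top\\
0&0&-I\\
I&0&0\\
0&I&0
\end{pmatrix}
\end{align*}
has block columns of widths $n+m$, $n$ and $p$. The LMI \cite[Eq.~(15)]{Koch20} is precisely $M\succ0$.

\begin{theorem}
\label{thm:state}
Suppose that $\tilde R\succeq0$, and that $M\succeq0$ for some $P\succ0$ and $\tau\geq0$. Then every system \eqref{eq:sys} with matrices $(A_d,B_d)\in\Sigma_{X,U}$ is $(Q,S,R)$-dissipative with storage function $V(x)=x^\top P^{-1}x$. If $M\succ0$, then \eqref{eq:diss} is strict for $(x,u)\neq0$, and each of these systems is strictly dissipative.
\end{theorem}

This contains \cite[Thm.~4]{Koch20}, where $M\succ0$, $\tau>0$ and $Q_w\prec0$ are assumed.

\begin{proof}
Fix $(A_d,B_d)\in\Sigma_{X,U}$ with noise matrix $W\in\mathcal{W}$. Given $x$ and $u$, let $x_+=A_dx+B_du$ and $y=Cx+Du$, and choose
\begin{gather}
a=P^{-1}x_+,\qquad b=-(Su+Qy),\label{eq:ab}\\
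h=\col(A_d^\top a+C^\top b,\;-a,\;B_d^\top a+D^\top b,\;-b).\notag
\end{gather}

\emph{1) Evaluating the LMI.} Let $z=\col(A_d^\top a,B_d^\top a)$ and $\zeta=\col(z,a,b)$. Then $F\zeta=\col(h,z,a)$, so that
\begin{align}
-h^\top Hh=\zeta^\top M\zeta+\tau\nu,\qquad
\nu=\begin{pmatrix}z\\a\end{pmatrix}^{\!\top}\bar\Phi_w\begin{pmatrix}z\\a\end{pmatrix}.
\label{eq:lmi}
\end{align}
The data equation gives $T_w\col(z,a)=\col(W^\top,I)B_w^\top a$. Hence $\nu\geq0$ by \eqref{eq:noise}.

\emph{2) Expanding a square.} Let $\eta=\col(x,x_+,u,y)$ and
\begin{align*}
g=H^{-1}\eta=\col(P^{-1}x,\;-a,\;Ru+S^\top y,\;-b).
\end{align*}
The second and fourth blocks of $g$ and $h$ coincide, so $g-h=\col(e,0,f,0)$ for some vectors $e,f$. Therefore,
\begin{align*}
(g-h)^\top H(g-h)&=e^\top Pe+f^\top\tilde Rf,\\
g^\top Hg=\eta^\top g&=V(x)-V(x_+)+s(u,y),\\
g^\top Hh=\eta^\top h&=a^\top(A_dx+B_du-x_+)\\
&\quad+b^\top(Cx+Du-y)=0.
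\end{align*}
Since the cross term vanishes, $g^\top Hg=(g-h)^\top H(g-h)-h^\top Hh$. With \eqref{eq:lmi}, this reads
\begin{align}
\boxed{\begin{aligned}
&V(x)-V(x_+)+s(u,y)\\
&\qquad=e^\top Pe+f^\top\tilde Rf+\zeta^\top M\zeta+\tau\nu.
\end{aligned}}
\label{eq:sos}
\end{align}
All four terms on the right are nonnegative, and $V\geq0$. This proves dissipativity.

For the strict statement, let $M\succ0$ and suppose that \eqref{eq:sos} equals zero. Then $Pe=0$, $\tilde Rf=0$ and $\zeta=0$, whence $h=0$. Now $\eta=Hg=H\col(e,0,f,0)$ yields $x=Pe=0$ and $u=\tilde Rf=0$. The left-hand side of \eqref{eq:sos} is thus a positive definite quadratic form in $(x,u)$, so it dominates $\epsilon\|u\|_2^2$ for some $\epsilon>0$.
\end{proof}

\begin{remark}
The dualization lemma is a statement about subspaces: it deduces the sign of $H^{-1}$ on one subspace from the sign of $H$ on two others by determining the inertia of $H$. The proof above needs the sign of $h^\top Hh$ for only one vector per transition. This vector can be written down because $a$ and $b$ appear alone in two blocks of $h$, and \eqref{eq:ab} simply copies these blocks from $g$. Controllability, the rank of the data and the sign of $Q_w$ play no role.
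\end{remark}

\begin{example}
For the operator gain, $s=\gamma^2\|u\|_2^2-\|y\|_2^2$ with $\gamma>0$, we have $\tilde R=\gamma^{-2}I$, and the test vector is determined by $a=P^{-1}x_+$ and $b=y$. For input-feedforward passivity, $s=u^\top y-\rho\|u\|_2^2$, we have $b=-u/2$ and $\tilde R=0$, so the second term of \eqref{eq:sos} is absent. Such singular $\tilde R$ require no separate treatment.
\end{example}

\begin{remark}
In \cite{Waarde21}, the hypothesis $\tilde R\succeq0$ is replaced by the assumption that $\Pi$ has exactly $m$ positive eigenvalues. The non-strict part of Thm.~\ref{thm:state} holds under this assumption too, by the same expansion and a dimension count. Indeed, $H$ is then positive definite on a subspace $\mathcal{E}$ of dimension $n+m$. As $(a,b)$ varies freely, $h$ fills a subspace of dimension $n+p$, on which $H$ is nonpositive by Step~1. The two subspaces are therefore complementary, and we can choose $(a,b)$ with $g-h\in\mathcal{E}$. Since $g^\top Hh=0$ for all $(a,b)$, we again obtain $g^\top Hg\geq0$.
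\end{remark}

\section{Dissipativity from noisy input-output data}
\label{sec:output}
When the state is not measured, \cite[Sec.~VI]{Koch20} works with the difference equation $y_k=\tilde A_2\xi_k+\tilde Du_k$, where
\begin{align*}
\xi_k=\col(u_{k-l},\dots,u_{k-1},y_{k-l},\dots,y_{k-1})\in\mathbb{R}^{n_\xi},
\end{align*}
$n_\xi=(m+p)l$, and $\tilde A_2,\tilde D$ are unknown. The first $n_\xi-p$ entries of $\xi_{k+1}$ are copied from $\xi_k$ and $u_k$. They thus equal $\tilde A_1\xi_k+\tilde B_1u_k$ for known matrices $\tilde A_1,\tilde B_1$, and we obtain a system \eqref{eq:sys} with state $\xi_k$ and
\begin{align}
A=\begin{pmatrix}\tilde A_1\\\tilde A_2\end{pmatrix},\quad
B=\begin{pmatrix}\tilde B_1\\\tilde D\end{pmatrix},\quad
C=\tilde A_2,\quad D=\tilde D.
\label{eq:ext}
\end{align}
Dissipativity of the difference equation refers to this realization.

Let $Z_\Xi$ and $Y_\Xi$ have the columns $\col(\xi_k,u_k)$ and $y_k$, respectively, for $k=l,\dots,N-1$. Let $\mathcal{V}$ be the set of matrices $W$ with $N-l$ columns which satisfy \eqref{eq:noise} with a symmetric matrix $\Phi_v$ in place of $\Phi_w$. For a known matrix $b_v$, the set $\Sigma_{U,Y}$ consists of all pairs $(\tilde A_2,\tilde D)$ such that
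\begin{align*}
Y_\Xi=\begin{pmatrix}\tilde A_2&\tilde D\end{pmatrix}Z_\Xi+b_vW\quad\text{for some }W\in\mathcal{V}.
\end{align*}
With $H$ as before, now for $P\in\mathbb{R}^{n_\xi\times n_\xi}$, define
\begin{gather*}
M_v=-F_v^\top\diag(H,\tau T_v^\top\Phi_vT_v)F_v,\\
T_v=\begin{pmatrix}-Z_\Xi^\top&Y_\Xi^\top\\0&b_v^\top\end{pmatrix},\quad
F_v=\begin{pmatrix}
(\tilde A_1^\top\;\;0)&0&(I\;\;0)\\
-I&0&0\\
(\tilde B_1^\top\;\;0)&0&(0\;\;I)\\
0&-I&0\\
0&0&I\\
(0\;\;I)&I&0
\end{pmatrix}.
\end{gather*}
The block columns of $F_v$ have widths $n_\xi$, $p$ and $n_\xi+m$. The LMI of \cite[Thm.~6]{Koch20} is $M_v\succ0$.

\begin{theorem}
\label{thm:output}
Suppose that $\tilde R\succeq0$, and that $M_v\succeq0$ for some $P\succ0$ and $\tau\geq0$. Then, for all $(\tilde A_2,\tilde D)\in\Sigma_{U,Y}$, the system \eqref{eq:ext} is $(Q,S,R)$-dissipative with storage function $\xi^\top P^{-1}\xi$. It is strictly dissipative if $M_v\succ0$.
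\end{theorem}
\begin{proof}
Define $a,b,h$ as in \eqref{eq:ab} for the matrices \eqref{eq:ext}. Split $a=\col(a_1,a_2)$ with $a_2\in\mathbb{R}^p$, and put
\begin{align*}
c=a_2+b,\quad z=\col(\tilde A_2^\top c,\tilde D^\top c),\quad \zeta=\col(a,b,z).
\end{align*}
Since $A^\top a+C^\top b=\tilde A_1^\top a_1+\tilde A_2^\top c$ and $B^\top a+D^\top b=\tilde B_1^\top a_1+\tilde D^\top c$, we have $F_v\zeta=\col(h,z,c)$. Moreover, $T_v\col(z,c)=\col(W^\top,I)b_v^\top c$ for some $W\in\mathcal{V}$. Hence $-h^\top Hh=\zeta^\top M_v\zeta+\tau\nu$ with $\nu\geq0$, which replaces Step~1 in the proof of Thm.~\ref{thm:state}. The rest of that proof does not involve the data and applies unchanged.
\end{proof}

In the arXiv version of \cite[Thm.~6]{Koch20}, the hypothesis is printed as $\tilde R\preceq0$. This is evidently a misprint, since the theorem is applied there with $\tilde R=\gamma^{-2}I$. The following example shows that the sign has to be changed.

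\begin{example}
Let $l=m=p=1$ and $y_k=u_{k-1}$, with the data $(u_0,\dots,u_3)=(0,1,0,0)$ and $(y_0,\dots,y_3)=(0,0,1,0)$. Take $b_v=1$, $\Phi_v=\diag(-I_3,0)$ and $\Pi=-I$, so that $\tilde R=-1$. Choose $P=\diag(\frac14,1)$ and $\tau=2$. For arbitrary $\zeta=\col(a_1,a_2,b,z_1,z_2,z_3)$ and $d=a_2+b-z_1$, we find
\begin{align*}
\zeta^\top M_v\zeta={}&\tfrac14a_1^2+(a_1+z_3)^2+z_2^2+2z_3^2\\
&+a_2^2+b^2+2d^2-\tfrac14(a_2+b-d)^2.
\end{align*}
As $(a_2+b-d)^2\leq3(a_2^2+b^2+d^2)$, it follows that $M_v\succ0$. However, along the constant trajectory $u_k=y_k=1$, any storage function stays constant while $s=-2$. The system is therefore not dissipative.
\end{example}

\section{Conclusion and Outlook}
For invertible supply matrices with $\tilde R\succeq0$, we derived the robust dissipativity tests of \cite{Koch20} from the single identity \eqref{eq:sos}. The identity shows which hypothesis accounts for which part of the dissipated energy: $P\succ0$, $\tilde R\succeq0$, the LMI and the noise bound each contribute one term. Because the noise model enters only through $\nu\geq0$, the same test vector may also be useful for other noise descriptions.

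\end{document}
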